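\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathsf{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ann}{\mathsf{Ann}}
\newcommand{\Bob}{\mathsf{Bob}}

\title{The Length of Conditional Belief Hierarchies\\ with a Continuum of Conditioning Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many orders of conditional beliefs are needed to pin down behavior when there is a continuum of conditioning events. There are two players, states and types form standard Borel spaces, and beliefs are $\sigma$-additive and jointly Borel in the type and the conditioning event. Distributions of hierarchies are compared by couplings. In our games payoffs are bounded and Borel, and the players learn about the state but do not observe each other's moves.

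Two types have the same rationalizable plans in all such games if and only if their hierarchies agree up to $\kappa$, the closure ordinal of positive elementary induction on the reals. Under a richness condition, which one real-valued signal can meet, no smaller ordinal suffices. For regular games, where a plan meets countably many information sets and best replies are Borel, order $\omega_1$ suffices. One quadratic timing game shows that this bound is sharp. In that game, behavior is lost by every measurable type morphism from a certain Borel structure into a non-redundant structure. Nevertheless, the hierarchies of order $\kappa$ form a terminal, belief-complete, and non-redundant type structure over quasi-Borel spaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A player who is unsure about a parameter is also unsure about what her opponent believes about it, about what he believes that she believes, and so forth. The types of \cite{Harsanyi} summarize this regress. The summary is well understood because the regress ends at the first infinite ordinal $\omega$. The finite orders of a $\sigma$-additive belief determine all later orders \cite{MZ,BD,HS}. They also determine interim correlated rationalizable behavior \cite{DFM07}, and any difference between them is detected by some game \cite{DFM06}.

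In a dynamic game a player must also hold beliefs after events to which she had assigned probability zero. These are recorded by a conditional probability system \cite{Renyi}. A canonical space of hierarchies of such systems was built in \cite{BS99} for countably many clopen conditioning events. Clopenness was removed in \cite{DeVito}, and all topological assumptions were removed in \cite{Guarino}.\footnote{See also \cite{GuarinoET} for a coalgebraic treatment. The epistemic analysis of infinite games in \cite{BT} allows a continuum of actions only at terminal stages, where they create no conditioning events.} However, a player who observes a price, or who waits in continuous time, faces a continuum of conditioning events.

Our starting point is a pair of remarks in \cite{Guarino}. The first is that the terminal structure constructed there does not need countably many conditioning events. The second is that, in the explicit constructions over topological spaces, the order that determines all later orders is always $\omega$. For a continuum of conditioning events, these remarks lead to two questions:
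\begin{enumerate}
\item How many orders of conditional beliefs does it take to determine the behavior of a type?
\item Is there a universal type structure whose points are exactly the behaviorally distinct types?
\end{enumerate}

We answer both for two-player Borel type structures and for games in which the players learn only about the state. The answer to question (1) is the closure ordinal $\kappa$ of positive elementary induction on the reals, which is larger than $\omega_1$. Two types have the same rationalizable plans in every game if and only if their hierarchies agree up to order $\kappa$. If the family of conditioning events is \emph{rich}, then for every $\alpha<\kappa$ there are two types that agree up to order $\alpha$ and have disjoint, nonempty sets of rationalizable plans in a two-stage game (Theorem~\ref{th:strategic}). Richness means essentially that a player can be surprised in a continuum of independent ways. A binary parameter together with one real-valued signal is enough.

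Transfinite orders matter in simple games too. For \emph{regular} games, in which a plan meets countably many information sets and best replies are Borel, order $\omega_1$ suffices. For the conditioning events ``the deadline has not passed by time $y$'', there is one regular game, with interval action sets and quadratic losses, for which no countable order suffices (Theorem~\ref{th:regular}).

For the same conditioning events, question (2) has a negative answer among measurable spaces. There is a Borel structure with two behaviorally distinct types that are merged by every measurable type morphism into a non-redundant structure, whatever its $\sigma$-algebras (Theorem~\ref{th:merge}). This covers the terminal structure of \cite{Guarino}. The answer becomes positive, for every Borel family of conditioning events, if a space is described by its random elements instead of its events. In that setting the hierarchies of order $\kappa$ form a terminal, belief-complete, and non-redundant type structure (Theorem~\ref{th:universal}).

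Transfinite hierarchies are known to be needed for knowledge \cite{HSknowledge,FGHV} and for finitely additive beliefs \cite{Meier}. Here all beliefs are $\sigma$-additive, all primitives are Borel, and the length is an exact ordinal. This length should not be confused with the number of rounds of elimination. That number can be transfinite already in static games (see \cite{Zoble}), where beliefs of order $\omega$ suffice.

We borrow several ideas from the semantics of probabilistic systems. The comparison of distributions by couplings is that of \cite{JL}. For Markov processes, \cite{FKP} shows that uncountably many labels defeat the usual modal characterization of bisimilarity, and \cite{MST} studies transfinite approximations of bisimilarity with countably many labels over non-analytic spaces. Our simulation of an existential quantifier in Section~\ref{sec:stabilization} is a continuum analogue of the ``Defender's forcing'' of \cite{JS}. Theorem~\ref{th:merge} rests on the discovery in \cite{SSSW} that a random singleton cannot be measurably told apart from the empty set. The description of spaces by random elements comes from \cite{Aumann64,HKSY}.

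\subsection{A Caveat on Scope}
\label{subsec:scope}

As in \cite{Guarino}, the conditioning events concern only the state of nature, and ``universal'' stands for terminal, belief-complete, and non-redundant. Accordingly, a player in our games may choose what to learn about the state, but she never observes her opponent's moves. The game that separates distinct hierarchies has a non-compact action set, and in it a false report leaves the player without a best reply at some later point. By Theorem~\ref{th:regular}, some failure of regularity is unavoidable in a game that detects orders beyond $\omega_1$. All proofs are in ZFC.

\subsection{Synopsis}

Section~\ref{sec:prelim} collects the mathematical tools, and Section~\ref{sec:types} defines types, hierarchies, and games. Section~\ref{sec:stabilization} computes the order at which hierarchies stabilize, and Section~\ref{sec:strategic} identifies it with the order that matters for behavior. Section~\ref{sec:regular} treats regular games. Section~\ref{sec:merge} contains the impossibility result, and Section~\ref{sec:universal} constructs the universal type structure.

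\section{Preliminaries}
\label{sec:prelim}

Unless we say otherwise, a space is a nonempty standard Borel space. We write $\Delta(Z)$ for the space of probability measures on $Z$, $f_*\mu$ for an image measure, and $\delta_z$ for a Dirac measure. We let $\N:=\{0,1,\dots\}$ and $\C:=\{0,1\}^{\N}$, and $r|n$ denotes the first $n$ digits of $r\in\C$. Standard facts of descriptive set theory can be found in \cite{Kechris}. We fix a space $S$ of \emph{states of nature}.

\subsection{Couplings}

A measure is \emph{carried} by an arbitrary set $X$ if $X$ contains a Borel set of measure one. We use two facts throughout.
\begin{enumerate}[label=(F\arabic*)]
\item If $\mu$ is carried by $X$ and $f$ is Borel, then $f_*\mu$ is carried by $f(X)$. This holds because analytic sets are universally measurable.
\item If $f:Z\to W$ and $f':Z'\to W$ are Borel and $f_*\mu=f'_*\mu'$, then some measure on $Z\times Z'$ with marginals $\mu$ and $\mu'$ is carried by $\{f(z)=f'(z')\}$. To obtain it, disintegrate both measures over $W$ and take the product on each fiber. We say that it \emph{glues} $\mu$ and $\mu'$ along $W$.
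\end{enumerate}

\begin{definition}[Coupling within a Relation]
Let $Q\subseteq Z\times Z'$. Measures $\mu\in\Delta(S\times Z)$ and $\mu'\in\Delta(S\times Z')$ are \emph{coupled within $Q$} if they are the marginals of some $\pi\in\Delta(S\times Z\times Z')$ carried by $S\times Q$.
\end{definition}

\begin{remark}
\label{rem:compose}
If $\mu,\mu'$ are coupled within $Q$ and $\mu',\mu''$ are coupled within $Q'$, then $\mu,\mu''$ are coupled within the composite relation. Indeed, we glue the two couplings along $S\times Z'$ and apply (F1).
\end{remark}

\subsection{Conditional Probability Systems}

We fix a space $Y$ and a family $\B=(B_y)_{y\in Y}$ of nonempty \emph{conditioning events} $B_y\subseteq S$ such that $\{(y,s):s\in B_y\}$ is Borel. We assume that $B_{y_0}=S$ for some $y_0\in Y$. We also write $B_y$ for the cylinder $B_y\times Z$.

\begin{definition}[Borel CPS]
A \emph{Borel conditional probability system} (Borel CPS) on $S\times Z$ is a Borel map $y\mapsto\mu_y\in\Delta(S\times Z)$ such that $\mu_y(B_y)=1$ for all $y$, and the chain rule
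\[
\mu_x(E)=\mu_y(E)\,\mu_x(B_y)
\]
holds whenever $B_y\subseteq B_x$ and $E\subseteq B_y\times Z$ is Borel. When $Z$ is a point, we speak of a Borel CPS on $S$.
\end{definition}

We assume that $S$ has at least one Borel CPS, since otherwise there are no types to study.

\begin{definition}[Rich Family]
\label{def:rich}
The family $\B$ is \emph{rich} if there are distinct Borel CPSs $\mu,\mu'$ on $S$ and a Borel surjection $\ell:Y\to\C$ such that $\ell(x)=\ell(y)$ whenever $B_y\subseteq B_x$ and $\mu_x(B_y)>0$.
\end{definition}

\begin{example}[The Timing Family]
Let $S:=\{0,1\}\times[0,1]$. A state $(\theta,v)$ consists of a parameter $\theta$ and a deadline $v$. Let $Y:=[0,1]$ and $B_y:=\{v\ge y\}$. This family is rich: take $\mu_y:=\delta_{(0,y)}$, $\mu'_y:=\delta_{(1,y)}$, and any Borel surjection $\ell$.
\end{example}

\begin{example}[Signals]
\label{ex:signals}
Let $\zeta_1,\zeta_2,\dots$ be a finite or infinite sequence of real Borel functions on $S$. Let $Y$ be the set of histories $(\zeta_1(s),\dots,\zeta_n(s))$ with $n\ge0$ and $s\in S$, and let $B_y$ be the set of states that produce $y$. Suppose that $Y$ is Borel and that $S$ has at least two Borel CPSs. This is the case, for instance, if $S=\{0,1\}\times[0,1]$ and the only signal is $v$. Then $\B$ is rich if and only if $Y$ is uncountable.

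Necessity is clear. For sufficiency, fix a Borel CPS $\mu$ and let $\ell_0(y)$ be the shortest initial segment $x$ of $y$ with $\mu_x(B_y)>0$. This map is Borel. If $x$ is an initial segment of $y$ and $\mu_x(B_y)>0$, the chain rule gives $\ell_0(x)=\ell_0(y)$. The only other way to have $B_y\subseteq B_x$ is that $y$ is an initial segment of $x$ and $B_x=B_y$, which is the previous case with $x$ and $y$ exchanged. Histories of equal length have disjoint events, so $\ell_0$ is countable-to-one. Its range is therefore an uncountable analytic set and contains a copy of $\C$. We obtain $\ell$ by composing $\ell_0$ with a Borel map $Y\to\C$ that sends this copy onto $\C$.
\end{example}

\subsection{Positive Inductions}

A \emph{positive formula} has variables ranging over $\C$ and one symbol $X$ for a subset of $\C$. It is built by finitely many uses of $\wedge,\vee,\forall,\exists$ from Borel relations among the variables and from formulae $f(x_1,\dots,x_n)\in X$ with $f$ Borel. A positive formula $\psi(x,X)$ with one free variable defines a monotone operator $\Psi(X):=\{x:\psi(x,X)\}$ and a decreasing sequence
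\[
\Psi^0:=\C,\qquad \Psi^{\alpha+1}:=\Psi(\Psi^\alpha),\qquad \Psi^\lambda:=\bigcap_{\alpha<\lambda}\Psi^\alpha\quad\text{for limit }\lambda .
\]
The \emph{closure ordinal} of $\Psi$ is the least $\alpha$ with $\Psi^{\alpha+1}=\Psi^\alpha$.

\begin{definition}[The Ordinal $\kappa$]
We let $\kappa$ be the supremum of the closure ordinals of all operators defined by positive formulae.
\end{definition}

Every space is Borel isomorphic to a Borel subset of $\C$, so variables may range over arbitrary spaces without changing $\kappa$. Passing to complements shows that $\kappa$ is the closure ordinal of positive elementary induction on the reals \cite{Moschovakis}. It is the least ordinal for which $L_\kappa(\mathbb{R})$ is admissible \cite{BGM}, it exceeds the length of every projective prewellordering, and $\omega_1<\kappa<(2^{\aleph_0})^+$. Our proofs use only the definition.

\section{Type Structures}
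\label{sec:types}

There are two players $j\in\{1,2\}$, and $-j$ denotes the opponent of $j$. A player's knowledge of her own type is left implicit.

\subsection{Types and Hierarchies}

\begin{definition}[Borel Type Structure]
A \emph{Borel type structure} $\T$ consists of spaces $T_1,T_2$ and Borel maps $m_j:T_j\times Y\to\Delta(S\times T_{-j})$ such that every $m_j(t,\cdot)$ is a Borel CPS. A \emph{type morphism} from $\T$ to $\T'$ is a pair of Borel maps $\varphi_j:T_j\to T'_j$ such that
\begin{equation}
\label{eq:morphism}
m'_j(\varphi_j(t),y)=(\Id_S\times\varphi_{-j})_*\,m_j(t,y)\qquad\text{for all }j,t,y.
\end{equation}
\end{definition}

We omit player indices when they are clear. A countable disjoint union of Borel type structures is again one, and the inclusions are type morphisms. We can also adjoin to a structure a Borel family of new types with beliefs about the old ones, and again the inclusion is a type morphism.

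A belief of order $\alpha+1$ specifies, for each conditioning event, the joint distribution of the state and the opponent's hierarchy of order $\alpha$. Already a first-order belief is a Borel function on $Y$, and for uncountable $Y$ the space of all real Borel functions on $Y$ has no $\sigma$-algebra making evaluation jointly measurable \cite{Aumann61}. We avoid choosing a $\sigma$-algebra: two random hierarchies have the same distribution when they can be realized so as to be equal almost surely.

\begin{definition}[Agreement up to Order $\alpha$]
Let $t$ and $t'$ be types of the same player in Borel type structures $\T$ and $\T'$. We define $t\approx_\alpha t'$ by recursion:
\begin{itemize}
\item $t\approx_0t'$ always holds;
\item $t\approx_{\alpha+1}t'$ if $m(t,y)$ and $m'(t',y)$ are coupled within $\approx_\alpha$ for every $y\in Y$;
\item for limit $\lambda$, $t\approx_\lambda t'$ if $t\approx_\alpha t'$ for all $\alpha<\lambda$.
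\end{itemize}
We write $t\approx_\infty t'$ if $t\approx_\alpha t'$ for all $\alpha$.
\end{definition}

The successor step is monotone, so these relations decrease with $\alpha$. By Remark~\ref{rem:compose} and induction, they are equivalence relations. The $\approx_\alpha$-class of a type is its \emph{hierarchy of order $\alpha$}.

\begin{remark}
No definition by image measures gives finer hierarchies. Suppose that measurable descriptions $\eta^\alpha$ of types are built as follows: $\eta^0$ is constant, $\eta^{\alpha+1}(t)$ is determined by the measures $(\Id_S\times\eta^\alpha)_*m(t,y)$, and a description of limit order is determined by the earlier ones. By induction, $t\approx_\alpha t'$ implies $\eta^\alpha(t)=\eta^\alpha(t')$. Hence our lower bounds on the order needed for behavior apply to every such definition.
\end{remark}

\begin{lemma}[Coinduction]
\label{lem:coind}
Let $Q_j\subseteq T_j\times T'_j$ for $j=1,2$. Suppose that $m_j(t,y)$ and $m'_j(t',y)$ are coupled within $Q_{-j}$ whenever $(t,t')\in Q_j$ and $y\in Y$. Then $t\approx_\infty t'$ for all $(t,t')\in Q_j$. In particular, $t\approx_\infty\varphi(t)$ for every type morphism $\varphi$.
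\end{lemma}

\begin{proof}
By induction on $\alpha$, both relations are contained in $\approx_\alpha$. The graph of a type morphism satisfies the hypothesis.
\end{proof}

\subsection{Games}

We describe a dynamic game by its plans and by the plans that allow each information set, as in \cite{BS02}. Plans are parametrized by a standard Borel space, in the spirit of \cite{Aumann64}.

\begin{definition}[Game]
A \emph{game} specifies the following for each player $j$:
\begin{itemize}
\item a space $A_j$ of \emph{plans};
\item a forest $H_j$ of \emph{information sets}, in which every $h$ has finitely many predecessors and every non-initial $h$ has one immediate predecessor $h^-$;
\item for each $h\in H_j$, an index $y(h)\in Y$ and a set $A_j(h)\subseteq A_j$ of plans that \emph{allow} $h$, with $B_{y(h)}\subseteq B_{y(h^-)}$ and $A_j(h)\subseteq A_j(h^-)$;
\item for each $h\in H_j$, a bounded Borel payoff $U_h:S\times A_j\times A_{-j}\to\mathbb{R}$.
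\end{itemize}
\end{definition}

The payoff may depend on $h$ because chance moves not yet observed at $h$ are averaged out.

\begin{definition}[Rationalizability]
Fix a game and a Borel type structure. A pair $(t,a)\in T_j\times A_j$ is \emph{justified} by a set $X\subseteq T_{-j}\times A_{-j}$ if there are conjectures $\nu_h\in\Delta(S\times T_{-j}\times A_{-j})$, one for each $h$ allowed by $a$, such that:
\begin{enumerate}[label=(J\arabic*)]
\item $\nu_h$ has marginal $m_j(t,y(h))$ and is carried by $S\times X$;
\item $\nu_h=\nu_{h^-}(\,\cdot\mid B_{y(h)})$ whenever $\nu_{h^-}(B_{y(h)})>0$;
\item $a$ maximizes the $\nu_h$-expectation of $U_h$ over $A_j(h)$.
\end{enumerate}
Let $R^0_j:=T_j\times A_j$, let $R_j^{\alpha+1}$ be the set of pairs justified by $R^\alpha_{-j}$, and take intersections at limits. Let $R_j$ be the intersection of all $R_j^\alpha$. Sections at a type $t$ are written $R^\alpha(t)$ and $R(t)$, and the plans in $R(t)$ are \emph{rationalizable} for $t$.
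\end{definition}

This is interim correlated rationalizability \cite{DFM07} with sequential rationality. By monotonicity, $R_j$ is exactly the set of pairs justified by $R_{-j}$. Moreover, if each of two sets $X_1,X_2$ justifies all members of the other, then $X_j\subseteq R_j$.

\begin{definition}[Sufficient Order]
Order $\alpha$ \emph{suffices} for a game if $t\approx_\alpha t'$ implies $R(t)=R(t')$ for all types $t,t'$ in Borel type structures.
\end{definition}

\section{Stabilization}
\label{sec:stabilization}

This section is devoted to the following theorem.

\begin{theorem}[Length of Hierarchies]
\label{th:length}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The relations $\approx_\kappa$ and $\approx_\infty$ coincide.
\item If $Y$ is countable, then $\approx_\omega$ and $\approx_\infty$ coincide.
\item If $\B$ is rich, then for every $\alpha<\kappa$ some Borel type structure contains types $t,t'$ with $t\approx_\alpha t'$ and $t\not\approx_\infty t'$.
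\end{enumerate}
\end{theorem}

Part (ii) is the classical situation and is included for comparison.

\subsection{The Upper Bounds}

\begin{proof}[Proof of (i)]
Fix $\T$ and $\T'$, and give each $S\times T_j\times T'_j$ a Polish topology generating its Borel sets. By inner regularity, a measure $\pi$ is carried by a set if and only if that set contains compact sets $K_n$ with $\sup_n\pi(K_n)=1$. Hence the relations $\approx_\alpha$, viewed as subsets of $(T_1\times T_1')\sqcup(T_2\times T_2')$, are the iterates of the operator that sends $X$ to the set of pairs $(t,t')$ satisfying
\begin{multline*}
\forall y\ \exists\pi\ \exists (K_n)_n\ \Big[\ \pi\text{ has marginals }m(t,y)\text{ and }m'(t',y)\ \wedge\ \sup_n\pi(K_n)=1\\
\wedge\ \forall(s,u,u')\ \big((s,u,u')\notin\textstyle\bigcup_nK_n\ \vee\ (u,u')\in X\big)\Big].
\end{multline*}
Sequences of compact sets form a standard Borel space, and both $(\pi,K)\mapsto\pi(K)$ and the membership relation are Borel. So this is a positive formula, and its iterates are constant from $\kappa$ on.
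\end{proof}

\begin{proof}[Proof of (ii)]
Let $M^0$ be a point and $M^{n+1}:=\Delta(S\times M^n)^Y$. These spaces are standard Borel. Define Borel maps $\eta^n$ into $M^n$ by $\eta^{n+1}(t):=((\Id_S\times\eta^n)_*m(t,y))_{y\in Y}$. These are the usual finite-order beliefs. By (F2) and induction, $t\approx_nt'$ if and only if $\eta^n(t)=\eta^n(t')$.

Let $t\approx_\omega t'$ and $y\in Y$. For each $n$, the vector $(s,\eta^0,\dots,\eta^n)$ has the same law under $m(t,y)$ and $m'(t',y)$. Hence so does $(s,(\eta^n)_{n\in\N})$. By (F2), $t\approx_{\omega+1}t'$.
\end{proof}

\subsection{The Lower Bound}

Let $\mu,\mu',\ell$ witness richness, and fix a positive formula $\psi$ with variables $x_1,\dots,x_n$, of which only $x_1$ is free. We build a structure in which comparing two types amounts to evaluating $\psi$. Universal quantifiers correspond to the choice of a conditioning event, and existential quantifiers to the choice of a coupling.

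\paragraph{Positions.}
A \emph{position} is a pair $p=(\chi,\bar x)$, where $\chi$ is a subformula of $\psi$ and $\bar x\in\C^n$ is an assignment. We put $p(x):=(\psi,(x,\dots,x))$. A position is \emph{terminal} if $\chi$ is a Borel relation. Every other position has a successor $p\cdot r$ for each $r\in\C$:
\begin{itemize}
\item if $\chi$ is $\forall x_k\,\chi'$ or $\exists x_k\,\chi'$, then $p\cdot r$ is $(\chi',\bar x)$ with the value of $x_k$ changed to $r$;
\item if $\chi$ is $\chi_0\wedge\chi_1$ or $\chi_0\vee\chi_1$, then $p\cdot r:=(\chi_{r_0},\bar x)$;
\item if $\chi$ is $f(\bar x)\in X$, then $p\cdot r:=p(f(\bar x))$.
\end{itemize}
Positions whose formula has main symbol $\exists$ or $\vee$ are \emph{existential}. The other non-terminal positions are \emph{universal}. The map $(p,r)\mapsto p\cdot r$ is Borel.

\paragraph{A compact group.}
Let $G$ be the group of all functions from finite binary words to $\mathbb{Z}/2$. Let $G_i$ be the set of those with value $i$ at the empty word, and let $\lambda_i$ be the normalized restriction of Haar measure to $G_i$. For $r\in\C$, let $b_r\in G_1$ be the indicator of the set of initial segments of $r$. Translation by any $b_r$ sends $\lambda_0$ to $\lambda_1$.

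Let $L$ be the subgroup generated by all the $b_r$. It is $\sigma$-compact, hence Borel. Distinct branches eventually separate, so for $\gamma\in L$ the limit
\[
c_r(\gamma):=\lim_{k}\gamma(r|k)
\]
exists. It is additive in $\gamma$ and jointly Borel, and $c_r(b_{r'})=1$ exactly when $r=r'$. Thus every nonzero $\gamma\in L$ has $c_r(\gamma)=1$ for some $r$.

\paragraph{The types.}
Both players have the same type space $T$ and the same belief map $m$, so the relations $\approx_\alpha$ on $T$ do not depend on the player. The space $T$ consists of:
\begin{itemize}
\item two types $\top$ and $\bot$;
\item types $t^0_p$ and $t^1_p$ for every non-terminal position $p$;
\item a type $w_{p,g}$ for every existential position $p$ and every $g\in G$.
\end{itemize}
For terminal $p$ we let $t^0_p$ denote $\top$. We let $t_p^1$ denote $\top$ if the relation at $p$ is true, and $\bot$ if it is false.

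Given a Borel map $F:\C\to T$, we say that $t$ \emph{displays} $F$ if $m(t,y)=\mu_y\otimes\delta_{F(\ell(y))}$ for all $y$. This is a CPS: if $B_y\subseteq B_x$, then either $\mu_x(B_y)=0$ or $\ell(x)=\ell(y)$, and the chain rule holds in both cases. Since $\ell$ is onto, types $t,t'$ that display $F,F'$ satisfy
\begin{equation}
\label{eq:display}
t\approx_{\alpha+1}t'\iff F(r)\approx_\alpha F'(r)\text{ for all }r\in\C .
\end{equation}
We fix a Borel isomorphism between $\C$ and $G\times\C$, so that maps on $G\times\C$ can be displayed too. The beliefs are as follows.
\begin{itemize}
\item $m(\top,y):=\mu_y\otimes\delta_\top$ and $m(\bot,y):=\mu'_y\otimes\delta_\top$.
\item For universal $p$, the type $t_p^i$ displays $r\mapsto t^i_{p\cdot r}$.
\item For existential $p$, $m(t^i_p,y)$ is the product of $\mu_y$ and the law of $w_{p,g}$ when $g$ has law $\lambda_i$.
\item The type $w_{p,g}$ displays the map on $G\times\C$ given by
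\[
F_{p,g}(k,r):=
\begin{cases}
t_{p\cdot r}^{\,c_r(k+g)}&\text{if }k+g\in L,\\
\bot&\text{otherwise.}
\end{cases}
\]
\end{itemize}
This is a Borel type structure. Every type other than $\bot$ has marginal $\mu$ on $S$, so none of them agrees with $\bot$ up to order $1$.

We call a position $p$ \emph{$\alpha$-matched} if $t^0_p\approx_\alpha t^1_p$, where $\alpha=\infty$ is allowed.

\begin{lemma}[Simulation of Quantifiers]
\label{lem:gadget}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A terminal position is $\infty$-matched if it is true, and is not $1$-matched if it is false.
\item A universal position is $(\alpha+1)$-matched if and only if all its successors are $\alpha$-matched.
\item An existential position with an $\alpha$-matched successor is $(\alpha+2)$-matched.
\item An $\infty$-matched existential position has an $\infty$-matched successor.
\end{enumerate}
\end{lemma}

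\begin{proof}
Part (a) is immediate, and (b) follows from \eqref{eq:display}.

For (c), let $p\cdot r^*$ be $\alpha$-matched. Take $g\in G$ and put $g':=g+b_{r^*}$. For every $k$, we have $k+g\in L$ if and only if $k+g'\in L$. In that case $c_r(k+g)$ and $c_r(k+g')$ differ only for $r=r^*$. Hence $F_{p,g}(k,r)\approx_\alpha F_{p,g'}(k,r)$ for all $(k,r)$, and \eqref{eq:display} gives $w_{p,g}\approx_{\alpha+1}w_{p,g'}$. Now let $(s,g)$ have law $\mu_y\otimes\lambda_0$. The law of $(s,w_{p,g},w_{p,g+b_{r^*}})$ couples $m(t^0_p,y)$ and $m(t^1_p,y)$ within $\approx_{\alpha+1}$.

For (d), we have $t_p^0\approx_{\kappa+1}t_p^1$. So the beliefs of these types are coupled within $\approx_\kappa$, which equals $\approx_\infty$. In particular, $w_{p,g}\approx_\infty w_{p,g'}$ for some $g\in G_0$ and $g'\in G_1$. Applying \eqref{eq:display} at the points $(g,r)$ gives
\[
t^0_{p\cdot r}=F_{p,g}(g,r)\approx_\infty F_{p,g'}(g,r)\qquad\text{for all }r.
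\]
The type on the left is never $\bot$, so $g+g'\in L$. Since $g+g'\ne0$, there is an $r$ with $c_r(g+g')=1$. For this $r$, the type on the right is $t^1_{p\cdot r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}(iii)]
We say that a position $(\chi,\bar x)$ \emph{holds for} a set $X$ if $\chi(\bar x,X)$ is true.

We first show, by induction on $\alpha$, that $p(x)$ is $\alpha$-matched for all $x\in\Psi^\alpha$. The zero and limit cases are clear. Assume the claim for $\alpha$. Then every position $(\chi,\bar x)$ that holds for $\Psi^\alpha$ is $(\alpha+1)$-matched, by induction on $\chi$. Indeed, if $\chi$ is $f(\bar x)\in X$, the only successor is $\alpha$-matched by assumption, and Lemma~\ref{lem:gadget}(b) applies. The other cases follow from parts (a)--(c), because the relations $\approx_\beta$ decrease. Taking $\chi=\psi$ gives the claim for $\alpha+1$.

Next, let $X^*:=\{x:p(x)\text{ is $\infty$-matched}\}$. By parts (a), (b), (d) and induction on $\chi$, every $\infty$-matched position holds for $X^*$. Hence $X^*\subseteq\Psi(X^*)$, and so $X^*\subseteq\Psi^\beta$ for every $\beta$.

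Given $\alpha<\kappa$, choose $\psi$ with closure ordinal greater than $\alpha$, and choose $x\in\Psi^\alpha\setminus\Psi^{\alpha+1}$. Then $p(x)$ is $\alpha$-matched but not $\infty$-matched.
\end{proof}

\section{Strategic Equivalence}
\label{sec:strategic}

We now show that every order below $\kappa$ can be relevant for behavior, and that nothing else about a type is.

\begin{theorem}[The Order That Determines Behavior]
\label{th:strategic}
Let $t,t'$ be types of the same player in Borel type structures.
\begin{enumerate}[label=(\roman*)]
\item If $t\approx_\kappa t'$, then $R(t)=R(t')$ in every game.
\item If $t\not\approx_\kappa t'$, then $R(t)$ and $R(t')$ are nonempty and disjoint in some two-stage game.
\end{enumerate}
If $\B$ is rich, then $\kappa$ is the least order that suffices for all games.
\end{theorem}

\subsection{Invariance}

\begin{lemma}[Invariance]
\label{lem:invariance}
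In every game, $t\approx_\alpha t'$ implies $R^\alpha(t)=R^\alpha(t')$.
\end{lemma}

\begin{proof}
We use induction on $\alpha$, and only the successor step needs an argument. Let $t\approx_{\alpha+1}t'$, and let $(\nu_h)_h$ witness that $a\in R^{\alpha+1}(t)$. By recursion on the number of predecessors of $h$, we construct conjectures $\nu'_h$ for $t'$. They will satisfy (J1) for the set $R^\alpha_{-j}$ of $\T'$, and each $\nu'_h$ will have the same marginal on $S\times A_{-j}$ as $\nu_h$.

Suppose that $h$ is initial or that $\nu_{h^-}(B_{y(h)})=0$. Take a coupling of $m(t,y(h))$ and $m'(t',y(h))$ within $\approx_\alpha$, and glue it to $\nu_h$ along $S\times T_{-j}$. The resulting measure is carried by the tuples $(s,u,u',b)$ with $u\approx_\alpha u'$ and $b\in R^\alpha(u)$. For these tuples, the induction hypothesis gives $b\in R^\alpha(u')$. By (F1), the law $\nu'_h$ of $(s,u',b)$ has the required properties.

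Otherwise, put $\nu'_h:=\nu'_{h^-}(\,\cdot\mid B_{y(h)})$. Conditioning on an event in $S$ preserves both the carrier and the equality of the marginals on $S\times A_{-j}$. By the chain rule, the marginal of $\nu'_h$ on $S\times T'_{-j}$ is $m'(t',y(h))$.

Condition (J2) holds by construction, and (J3) depends only on the marginals on $S\times A_{-j}$. So $a\in R^{\alpha+1}(t')$. The reverse inclusion follows by symmetry.
\end{proof}

By Lemmas~\ref{lem:coind} and~\ref{lem:invariance}, forming disjoint unions and adjoining types changes neither the hierarchies nor the rationalizable plans of the existing types.

\subsection{The Reporting Game}

Fix a Borel type structure $\T$. For each player $j$, enumerate a countable algebra $(E_n)_{n\in\N}$ that generates the Borel sets of $S\times T_{-j}$. Let $K:=\prod_n[0,2^{-n}]$, with the $\ell^2$-norm, and put
\[
e(s,u):=\big(2^{-n}\one_{E_n}(s,u)\big)_{n}\in K,\qquad q(t,y):=\int e\;dm_j(t,y).
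\]
A probability measure on $S\times T_{-j}$ is determined by its integral of $e$.

In the first stage each player privately reports a type $\tau_j\in T_j$. Then chance draws $y$ from a fixed $\rho\in\Delta(Y)$, independently of everything else. If $s\notin B_y$, the game ends with zero payoffs. Otherwise each player learns $y$ and that $B_y$ has occurred. She may then move a fraction $\varepsilon\in[0,1)$ of her stake from the forecast $q(\tau_j,y)$ to a new forecast $q'\in K$, and she receives
\[
V_y:=-(1-\varepsilon)\,\|e(s,\tau_{-j})-q(\tau_j,y)\|^2-\varepsilon\,\|e(s,\tau_{-j})-q'\|^2 .
\]

Formally, $A_j:=T_j\times K\times[0,1)$.\footnote{These plans make the same revision at every $y$, but every revision is available as a deviation at every information set. The proof applies unchanged to any larger Borel-parametrized set of plans in which the revision depends on $y$.} The initial information set has index $y_0$, is allowed by all plans, and has payoff $\int\one_{B_y}(s)V_y\,d\rho(y)$. Its successors are the pairs $(\tau,y)\in T_j\times Y$. Such a pair has index $y$, is allowed by the plans with report $\tau$, and has payoff $V_y$.

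\begin{lemma}[Elicitation]
\label{lem:elicit}
In this game, $(t,0,0)\in R(t)$ for every type $t$ of $\T$. Moreover, $(\tau,q',\varepsilon)\in R(t)$ implies $t\approx_\infty\tau$.
\end{lemma}

\begin{proof}
Let $\nu_y$ be the image of $m_j(t,y)$ under $(s,u)\mapsto(s,u,(u,0,0))$. We use $\nu_{y_0}$ at the initial information set and $\nu_y$ at $(t,y)$. These conjectures have the right marginals and satisfy (J2). Under $\nu_y$, the mean of $e(s,\tau_{-j})$ is $q(t,y)$. The mean minimizes expected squared distance, so $(t,0,0)$ maximizes $\int V_y\,d\nu_y$ among all plans. By Fubini's theorem and the chain rule, the initial expected payoff of a plan is
\[
\int_Y\nu_{y_0}(B_y)\Big(\int V_y\,d\nu_y\Big)\,d\rho(y),
\]
and $(t,0,0)$ maximizes this as well. Thus the truthful pairs of the two players justify each other.

For the second claim, let $Q_j$ be the set of pairs $(t,\tau)$ such that some plan in $R(t)$ has report $\tau$. Take such a plan and a $y\in Y$, and let $\nu$ be the conjecture at $(\tau,y)$ in its justification by $R_{-j}$. Let $\bar q\in K$ be the $\nu$-mean of $e(s,\tau_{-j})$. Up to an additive constant, a revision $(q',\varepsilon)$ has expected payoff
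\[
-(1-\varepsilon)\|\bar q-q(\tau,y)\|^2-\varepsilon\|\bar q-q'\|^2 .
\]
The supremum is $0$. Since $\varepsilon<1$, it is attained only if $\bar q=q(\tau,y)$. By (J3), the $\nu$-law of $(s,\tau_{-j})$ is therefore $m_j(\tau,y)$. By (J1) and (F1), the $\nu$-law of the state, the opponent's type, and his report couples $m_j(t,y)$ and $m_j(\tau,y)$ within $Q_{-j}$. Lemma~\ref{lem:coind} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strategic}]
Part (i) follows from Theorem~\ref{th:length}(i) and Lemma~\ref{lem:invariance}. For (ii), use the reporting game of the disjoint union of the two structures. Both sets are nonempty, and a common plan with report $\tau$ would give $t\approx_\infty\tau\approx_\infty t'$. The last assertion follows from (i), (ii), and Theorem~\ref{th:length}(iii).
\end{proof}

Combining this with Theorem~\ref{th:length}(ii), we obtain a dichotomy.

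\begin{corollary}
Under the assumptions of Example~\ref{ex:signals}, the least order that suffices for all games is at most $\omega$ if there are countably many signal histories, and is $\kappa$ otherwise.
\end{corollary}

\section{Regular Games}
\label{sec:regular}

In the reporting game, a single plan may face a continuum of information sets. We now turn to games where this does not happen.

\begin{definition}[Regular Game]
A game is \emph{regular} if, for each player $j$, there is a countable forest $N$ with the following properties:
\begin{itemize}
\item the information sets allowed by any plan $a$ form a copy $(h_n(a))_{n\in N}$ of $N$;
\item each map $a\mapsto y(h_n(a))$ is Borel;
\item for each $n$, the set of $(a,\nu)\in A_j\times\Delta(S\times A_{-j})$ such that $a$ is optimal at $h_n(a)$ against $\nu$ is Borel.
\end{itemize}
\end{definition}

\begin{definition}[The Timing Game]
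The conditioning events are those of the timing family. Ann (player 1) chooses $a\in[0,1]$ at a single information set with index $0$. Bob (player 2) chooses a time $x\in[\frac12,1]$ at an information set with index $0$. If $v\ge x$, he learns this fact and chooses $d\in[0,1]$. So his plans are the pairs $(x,d)$, and for each $x$ he has a second information set with index $x$, allowed by $\{x\}\times[0,1]$. At all information sets the payoffs are
\[
U_1:=-\big(a-d\,\one_{\{v\ge x\}}\big)^2,\qquad U_2:=-(2x-1-a)^2-(d-\theta)^2\,\one_{\{v\ge x\}} .
\]
\end{definition}

This game is regular. Indeed, payoffs converge pointwise when $a$ and $d$ converge and $x$ converges from the left. By dominated convergence, optimality can be tested against deviations to rational values alone, and this is a Borel condition.

\begin{theorem}[The Order for Regular Games]
\label{th:regular}
\leavevmode
\begin{enumerate}[label=(\roman*)]
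\item For every family $\B$, order $\omega_1$ suffices for every regular game.
\item For the timing family and every countable ordinal $\alpha$, some Borel type structure contains types $t^0\approx_\alpha t^1$ of Ann such that $R(t^0)=\{0\}$ and $R(t^1)=\{1\}$ in the timing game.
\end{enumerate}
Hence the least order that suffices for the timing game is $\omega_1$.
\end{theorem}

\subsection{The Upper Bound}

We use two known results. First, if $X\subseteq W\times Z$ is analytic, then so is $\{(w,\nu)\in W\times\Delta(Z):\nu(X_w)=1\}$ \cite[Section 29.E]{Kechris}. Second, let $D$ be a monotone operator on the subsets of a space $P$. Suppose that $\{(w,p):p\in D(X_w)\}$ is analytic for every space $W$ and every analytic $X\subseteq W\times P$. Then the iteration of $D$ from $P$, with intersections at limits, is constant from stage $\omega_1$ on \cite[Section 35.G]{Kechris}.\footnote{See also \cite{CM}. The rank argument behind this result is applied to static games in \cite[proof of Theorem 9]{Zoble}.}

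\begin{proof}[Proof of Theorem~\ref{th:regular}(i)]
In a regular game, the tuples $(t,a,(\nu_n)_{n\in N})$ that satisfy (J2), (J3), and the condition on marginals in (J1) form a Borel set. A pair $(t,a)$ is justified by $X_w$ if and only if it extends to such a tuple with every $\nu_n$ carried by $S\times X_w$. For analytic $X$, the first result shows that this condition on $(w,t,a)$ is analytic. We apply the second result on $(T_1\times A_1)\sqcup(T_2\times A_2)$ and obtain $R_j=R_j^{\omega_1}$ in every Borel type structure. Lemma~\ref{lem:invariance} with $\alpha=\omega_1$ completes the proof.
\end{proof}

\subsection{The Lower Bound}

For $q\in\Delta(T_2)$, $p\in\Delta(T_1)$, and a Borel map $f:[0,1]\to[0,1]$, define the Borel CPSs
\[
\Ann(q)_y:=\delta_{(0,1)}\otimes q,\qquad
\Bob(p,f)_y:=\big((1-f(y))\,\delta_{(0,y)}+f(y)\,\delta_{(1,y)}\big)\otimes p .
\]
With these beliefs, Ann is sure that $v=1$, so that Bob will move twice. Bob is initially sure that $v=0$. His first move therefore only tracks Ann's action, and (J2) does not constrain his second conjecture. This gives the following description of rationalizable plans.
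\begin{enumerate}[label=(T\arabic*)]
\item For a type with belief $\Ann(q)$, a plan $a$ is rationalizable if and only if $a$ is the mean of $d$ under some measure on $T_2\times A_2$ that has marginal $q$ and is carried by $R_2$.
\item For a type with belief $\Bob(p,f)$, a plan $(x,d)$ is rationalizable if and only if $d=f(x)$ and $2x-1$ is the mean of $a$ under some measure on $T_1\times A_1$ that has marginal $p$ and is carried by $R_1$.
\end{enumerate}
We embed $\C$ into $[\frac12,1]$ by
\[
\xi(z):=\tfrac12+\sum_{n\in\N}z_n3^{-n-1}.
\]
A \emph{uniform} $z\in\C$ is one whose digits are independent fair coins.

\begin{proof}[Proof of Theorem~\ref{th:regular}(ii)]
We use induction on $\alpha$. For $\alpha=0$ and $i\in\{0,1\}$, let $t^i$ have belief $\Ann(\delta_{u^i})$, and let $u^i$ have belief $\Bob(\delta_{t^i},f)$ with $f\equiv i$. Then $R(t^i)\subseteq\{i\}$ by (T1) and (T2). Equality holds because $(t^i,i)$ and $(u^i,(\frac{1+i}2,i))$ justify each other.

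For $\alpha>0$, choose ordinals $\alpha_0\le\alpha_1\le\dots<\alpha$ with $\sup_n(\alpha_n+1)=\alpha$. By the induction hypothesis and a disjoint union, there is a structure with types $t_n^0\approx_{\alpha_n}t_n^1$ such that $R(t^i_n)=\{i\}$ for all $n$ and $i$. For $z\in\C$, put
\[
p_z:=\sum_{n\in\N}2\cdot3^{-n-1}\,\delta_{t_n^{z_n}} .
\]
Let $f_{z,1}$ be the indicator of $\{\xi(w):w_k=z_k\text{ for all large }k\}$. Let $f_{z,0}$ be the indicator of $\{\xi(w):w_k\ne z_k\text{ for all large }k\}$. Both are jointly Borel in $z$ and their argument. Adjoin types $u_{z,i}$ of Bob with beliefs $\Bob(p_z,f_{z,i})$. Then adjoin types $t^i$ of Ann with beliefs $\Ann(q_i)$, where $q_i$ is the law of $u_{z,i}$ for uniform $z$.

By (T2), the type $u_{z,i}$ chooses $x=\xi(z)$ and then $d=f_{z,i}(\xi(z))=i$. Thus $R(u_{z,i})=\{(\xi(z),i)\}$, and (T1) gives $R(t^i)=\{i\}$.

It remains to compare the hierarchies. Fix $n$, and let $z'$ be obtained from $z$ by flipping all digits of index $k\ge n$. Then $f_{z',0}=f_{z,1}$. Moreover, $t_k^{z_k}\approx_{\alpha_n}t_k^{z'_k}$ for every $k$: the two types are equal if $k<n$, and $\alpha_k\ge\alpha_n$ otherwise. Matching $p_z$ with $p_{z'}$ term by term gives $u_{z,1}\approx_{\alpha_n+1}u_{z',0}$. Since $z'$ is uniform when $z$ is, we obtain $t^1\approx_{\alpha_n+2}t^0$. This holds for every $n$, so $t^1\approx_\alpha t^0$.
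\end{proof}

\section{Non-redundancy}
\label{sec:merge}

One might hope to record the missing information by giving the terminal structure larger $\sigma$-algebras. In this section we show that, for the timing family, this cannot work.

\begin{definition}[Measurable Type Structure]
A \emph{measurable type structure} $\T'$ consists of sets $T'_j$, an arbitrary $\sigma$-algebra on each $S\times T'_j$, and probability measures $m'_j(t,y)$ on $S\times T'_{-j}$ for $t\in T'_j$ and $y\in Y$. It is \emph{weakly non-redundant} if both maps $t\mapsto m'_j(t,\cdot)$ are injective. A \emph{measurable type morphism} from a Borel type structure $\T$ to $\T'$ is a pair of maps $\varphi_j$ such that each $\Id_S\times\varphi_j$ pulls measurable sets back to Borel sets and \eqref{eq:morphism} holds.
\end{definition}

Types with equal beliefs have equal hierarchies. So every non-redundant structure in the sense of \cite{Guarino} is weakly non-redundant.

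\begin{theorem}[Non-redundant Measurable Structures Lose Behavior]
\label{th:merge}
For the timing family, there is a Borel type structure $\T$ with types $t^0,t^1$ of Ann such that:
\begin{enumerate}[label=(\roman*)]
\item $R(t^0)=\{0\}$ and $1\in R(t^1)$ in the timing game;
\item $\varphi(t^0)=\varphi(t^1)$ for every measurable type morphism $\varphi$ from $\T$ to a weakly non-redundant measurable type structure.
\end{enumerate}
\end{theorem}

We code the $G_\delta$ subsets of $\C$. A \emph{code} is a function $k$ from pairs $(n,w)$, with $n\in\N$ and $w$ a finite binary word, to $\{0,1\}$. Codes carry the product topology, and $k$ stands for the set
\[
[\![k]\!]:=\{z\in\C:\forall n\ \exists l\ \ k(n,z|l)=1\}.
\]
Let $F=\bigcap_nO_n\subseteq\C\times\C$ with all $O_n$ open. Put $k_F(x)(n,w):=1$ if and only if $O_n$ contains the product of the cylinders determined by $x|l$ and $w$, where $l$ is the length of $w$. Then $k_F$ is continuous and $[\![k_F(x)]\!]$ is the section $F_x$. Taking the diagonal for $F$ gives a continuous map $z\mapsto k_z$ with $[\![k_z]\!]=\{z\}$. We also fix a code $k_\varnothing$ of the empty set.

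The next lemma is a version of the fact behind \cite[Theorem 4.1]{SSSW}. We include a proof because we need it for this fixed space of codes.

\begin{lemma}
\label{lem:singleton}
Let $\mathcal U$ be a Borel set of codes such that membership of $k$ in $\mathcal U$ depends only on $[\![k]\!]$. If $k_\varnothing\notin\mathcal U$, then $W:=\{z:k_z\in\mathcal U\}$ is countable.
\end{lemma}

\begin{proof}
Otherwise the Borel set $W$ contains a Cantor set, and hence a $G_\delta$ subset $N$ of $\C$ homeomorphic to $\N^\N$. Let $D\subseteq\C$ be Borel. There are a relatively closed $N_0\subseteq N$ and a continuous bijection $\gamma:N_0\to D$ \cite[Theorem 13.7]{Kechris}. The set $F:=\{(\gamma(z),z):z\in N_0\}$ is closed in $\C\times N$, so it is $G_\delta$ in $\C\times\C$. Its section $F_x$ is a singleton contained in $W$ if $x\in D$, and is empty otherwise. Hence $D=k_F^{-1}(\mathcal U)$. Every Borel subset of $\C$ is thus a continuous preimage of one fixed Borel set. This contradicts the strictness of the Borel hierarchy \cite[Theorem 22.4]{Kechris}.
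\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:merge}]
Let $t^\circ$ have belief $\Ann(\delta_{u^\circ})$, and let $u^\circ$ have belief $\Bob(\delta_{t^\circ},f)$ with $f(y):=\max\{2y-1,0\}$. For every $a$, the pairs $(t^\circ,a)$ and $(u^\circ,(\frac{1+a}2,a))$ justify each other, so $R(t^\circ)=[0,1]$.

For each code $k$, let $f_k$ be the indicator of $\xi([\![k]\!])$, and adjoin a type $u_k$ with belief $\Bob(\delta_{t^\circ},f_k)$. By (T2), $R(u_k)=\{(x,f_k(x)):x\in[\frac12,1]\}$. Finally, let $t^0$ have belief $\Ann(\delta_{u_{k_\varnothing}})$, and let $t^1$ have belief $\Ann(q)$, where $q$ is the law of $u_{k_z}$ for uniform $z$. This is a Borel type structure. By (T1), $R(t^0)=\{0\}$. The conjecture that each $u_{k_z}$ plays $(\xi(z),1)$ shows that $1\in R(t^1)$.

Let $\varphi$ be as in (ii). Codes of the same set give types with the same beliefs, so weak non-redundancy implies that $\varphi(u_k)$ depends only on $[\![k]\!]$. Let $E\subseteq S\times T'_2$ be measurable, and consider the Borel set
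\[
\mathcal U:=\{k:((0,1),\varphi(u_k))\in E\}.
\]
Replacing $E$ by its complement if necessary, we may assume that $k_\varnothing\notin\mathcal U$. By Lemma~\ref{lem:singleton}, $k_z\notin\mathcal U$ for almost every $z$. So $m'(\varphi(t^0),y)$ and $m'(\varphi(t^1),y)$ both give $E$ probability zero, for every $y$. Thus $\varphi(t^0)$ and $\varphi(t^1)$ have the same beliefs, and they are equal.
\end{proof}

\section{Universality}
\label{sec:universal}

We return to an arbitrary Borel family $\B$ and turn the hierarchies of order $\kappa$ into a type structure.

\subsection{Quasi-Borel Type Structures}

A \emph{quasi-Borel space} \cite{HKSY} is a set $X$ with a collection of \emph{admissible} maps from standard Borel spaces into $X$. Constant maps are admissible, and admissible maps are closed under precomposition with Borel maps. A map on a countable disjoint union is admissible if all its restrictions to the summands are. A \emph{morphism} is a map whose composite with any admissible map is admissible. A standard Borel space is a quasi-Borel space whose admissible maps are the Borel maps.

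\begin{definition}[Conditional Beliefs on a Quasi-Borel Space]
Consider pairs $(f,\mu)$, where $f:Z\to X$ is admissible and $\mu$ is a Borel CPS on $S\times Z$. We identify $(f,\mu)$ with $(f',\mu')$ if $\mu_y$ and $\mu'_y$ are coupled within $\{(z,z'):f(z)=f'(z')\}$ for every $y$. The set of classes $[f,\mu]$ is denoted by $\Delta^\B(S\times X)$. Its admissible maps are those of the form $w\mapsto[f,\mu^w]$ with $(w,y)\mapsto\mu^w_y$ Borel. A morphism $\varphi:X\to X'$ induces the morphism $\widehat\varphi[f,\mu]:=[\varphi\circ f,\mu]$.
\end{definition}

The identification is an equivalence relation by Remark~\ref{rem:compose}. It is finer than the identification of measures in \cite{HKSY}, which uses measurable sets. The admissible maps satisfy the axiom on disjoint unions because the corresponding spaces $Z$ can be joined as well.

\begin{definition}[Quasi-Borel Type Structure]
A \emph{quasi-Borel type structure} $\X$ consists of nonempty quasi-Borel spaces $X_j$ and morphisms $n_j:X_j\to\Delta^\B(S\times X_{-j})$. A \emph{type morphism} from $\X$ to $\X'$ is a pair of morphisms $\varphi_j$ with $n'_j\circ\varphi_j=\widehat\varphi_{-j}\circ n_j$.
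\end{definition}

If $X$ is standard Borel, then by (F2) the map $[f,\mu]\mapsto((\Id_S\times f)_*\mu_y)_y$ identifies $\Delta^\B(S\times X)$ with the set of Borel CPSs on $S\times X$. So Borel type structures and their type morphisms are a special case.

\subsection{The Universal Type Structure}

We take a quotient of the union of all small structures, as in \cite{AM,HS}.

\begin{definition}[The Structure $\T^*$]
Let $\eta(t)$ denote the hierarchy of order $\kappa$ of a type $t$. Let $T_j^*$ be the set of all $\eta(t)$, where $t$ is a type of player $j$ in a Borel type structure.\footnote{It is enough to use structures whose type spaces are Borel subsets of $\C$, and these form a set.} The admissible maps into $T^*_j$ are the maps $\eta\circ g$, where $g$ is a Borel map into the space $T_j$ of some Borel type structure. The belief maps are
\[
m^*_j(\eta(t)):=[\eta,m_j(t,\cdot)],
\]
where the map $\eta$ on the right is defined on $T_{-j}$.
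\end{definition}

Each $T_j^*$ is a quasi-Borel space, because Borel type structures are closed under countable disjoint unions.

\begin{theorem}[Universality of $\T^*$]
\label{th:universal}
The tuple $\T^*$ is a quasi-Borel type structure with the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is belief-complete: each $m^*_j:T^*_j\to\Delta^\B(S\times T^*_{-j})$ is an isomorphism.
\item It is terminal: every quasi-Borel type structure has exactly one type morphism into $\T^*$. For a Borel type structure, this morphism is $\eta$.
\item It is non-redundant, and it records exactly behavior: its types are distinct hierarchies, and $\eta(t)=\eta(t')$ if and only if $R(t)=R(t')$ in every game.
\end{enumerate}
\end{theorem}

\begin{proof}
By definition, $[\eta,m(t,\cdot)]=[\eta,m'(t',\cdot)]$ if and only if $t\approx_{\kappa+1}t'$. By Theorem~\ref{th:length}(i), this is equivalent to $\eta(t)=\eta(t')$. Hence $m_j^*$ is well defined and injective. It is a morphism because $(z,y)\mapsto m_j(g(z),y)$ is Borel for Borel $g$. By the definition of $m^*_j$, the map $\eta$ is a type morphism.

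(i) An admissible map from a space $W$ into $\Delta^\B(S\times T^*_{-j})$ has the form $w\mapsto[\eta\circ g,\mu^w]$, where $g$ is a Borel map into the space $T_{-j}$ of some $\T$. Adjoin the points of $W$ to $T_j$, giving $w$ the beliefs $(\Id_S\times g)_*\mu^w_y$. Then $m^*_j(\eta(w))=[\eta\circ g,\mu^w]$, and $w\mapsto\eta(w)$ is admissible. So $m_j^*$ is onto and its inverse is a morphism.

(ii) Let $\X$ be a quasi-Borel type structure. A \emph{chart} of $\X$ is a type morphism $p$ from a Borel type structure to $\X$.

Every admissible map factors through a chart. To see this, start from admissible maps $f_j^0:Z^0_j\to X_j$ for $j=1,2$. Given $f_j^k$, the map $n_j\circ f^k_j$ is admissible. So it has the form $z\mapsto[f^{k+1}_{-j},\mu^z]$ for some admissible $f_{-j}^{k+1}:Z_{-j}^{k+1}\to X_{-j}$. The spaces $\bigsqcup_kZ_j^k$ with the beliefs $\mu^z$ form a Borel type structure, and the maps $f_j^k$ combine into a chart.

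Now let $p$ and $p'$ be charts, and suppose that $p(t)=p'(t')$. Then $[p,m(t,\cdot)]=[p',m'(t',\cdot)]$. So the relation $\{(t,t'):p(t)=p'(t')\}$ satisfies the hypothesis of Lemma~\ref{lem:coind}, and
\begin{equation}
\label{eq:charts}
p(t)=p'(t')\ \Longrightarrow\ \eta(t)=\eta(t').
\end{equation}
Hence $\varphi(p(t)):=\eta(t)$ defines a map on all of $X_1$ and $X_2$. It is a morphism because admissible maps factor through charts. It is a type morphism because
\[
m^*(\varphi(p(t)))=[\eta,m(t,\cdot)]=[\varphi\circ p,m(t,\cdot)]=\widehat\varphi\big(n(p(t))\big).
\]

For uniqueness, let $\varphi'$ be any type morphism from $\X$ to $\T^*$, and let $p$ be a chart of $\X$. For each $t$, we have $\varphi'(p(t))=\eta(t')$ for some type $t'$ in some Borel type structure. Both $\varphi'\circ p$ and $\eta$ are charts of $\T^*$. Applying \eqref{eq:charts} to $\T^*$ gives $\eta(t)=\eta(t')$, so $\varphi'(p(t))=\varphi(p(t))$.

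(iii) The first assertion holds by construction, and the second is Theorem~\ref{th:strategic}.
\end{proof}

\end{document}
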